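# One Frozen FloydBlock Matches k-FWL: A Subset-Sum Criterion for Pivotal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressiveness theorems for higher-order graph networks usually assert that suitable weights exist, without saying which weights are suitable. We answer the second question for k-FloydNet, an attention architecture on k-tuples of vertices. Fix a single-head attention block of any width and repeat it in every layer. We prove that, with a random input embedding, its states and their sums encode the k-FWL colors exactly, in every round and on all inputs of all sizes, **if and only if** its query-key matrices have distinct subset sums on the space spanned by its values. In particular, one scalar per tuple and the integer key weights $1,2,\dots,2^{k-1}$ suffice, with no feed-forward network. For full FloydNets, we prove exactness for almost all weights and give a sufficient condition that can be checked on a trained model. The results concern exact arithmetic and depend on no conjecture.

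## 1 Introduction

The folklore Weisfeiler-Lehman hierarchy (k-FWL) is a standard measure of the power of graph networks (Cai et al., 1992; Maron et al., 2019). Yu et al. (2026a) introduced k-FloydNet and stated that it implements k-FWL. Their argument treats Pivotal Attention as a hash function, but does not show that it is free of collisions. Their revision (Yu et al., 2026b) keeps only the upper bound.

The converse faces three obstacles. **Addition** of the k keys can lose their order. **Normalization** by softmax can lose multiplicities. **Weight sharing** rules out the usual induction, which chooses each layer after seeing the output of the previous one.

We overcome all three and identify the weights for which this is possible. For example, consider the update

$$R_{uv}\leftarrow R_{uv}+\sum_p \operatorname{softmax}_p\!\big(R_{uv}(R_{pv}+2R_{up})\big)\,R_{pv}.$$

A simple graph with a SuperNode has six types of vertex pairs. Initialize them with six independent Gaussian numbers. With probability one, t updates induce exactly the round-t coloring of 2-FWL, simultaneously for all t and all graphs.

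Our contributions are:

1. We give a necessary and sufficient condition for a fixed, weight-shared, single-head attention block to match k-FWL, for every $k\ge2$ and every width (Theorem 1).
2. We obtain an explicit block of width one whose integer key weights have the least possible total size (Corollary 1).
3. We prove the missing converse for the full architecture, and give a certificate for individual trained networks (Theorem 2).

## 2 The k-FloydNet Architecture

### 2.1 Initialization and the SuperNode

Fix $k\ge2$ and a finite alphabet $\Sigma\supseteq\{0,1,2\}$. An **input** consists of a finite nonempty set $V$, a SuperNode $s\notin V$, and labels $\ell:(V^+)^k\to\Sigma$, where $V^+=V\cup\{s\}$. Thus inputs are labeled hypergraphs, or edge-labeled directed graphs when $k=2$. An ordinary graph is encoded by letting $\ell(e)$ record the features and adjacencies of the entries of $e$ other than $s$.

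The **pattern** of a tuple $e$ is $S(e)=\{i:e_i=s\}$. Its initial color $c_0(e)$ consists of its label, its pattern and the equalities among its entries. Write $e[i\leftarrow p]$ for $e$ with entry $i$ replaced by the pivot $p$. The k-FWL colors are

$$c_{t+1}(e)=\Big(c_t(e),\ \{\!\{(c_t(e[1\leftarrow p]),\dots,c_t(e[k\leftarrow p])):p\in V^+\}\!\}\Big).$$

They can be compared across inputs. The network starts from $R^{(0)}_e=\theta_{c_0(e)}\in\mathbb R^d$, where $\theta$ is an embedding table.

### 2.2 The FloydBlock

An **attention block** has one head, additive combination and a residual connection:

$$R_e\leftarrow R_e+o+\sum_{p\in V^+}\operatorname{softmax}_p\Big(\sum_{i=1}^k R_e^\top A_iR_{e[i\leftarrow p]}\Big)\sum_{j=1}^k B_jR_{e[j\leftarrow p]}. \tag{1}$$

Here $A_i=W_Q^\top W_{K,i}/\sqrt{d_h}$ for head dimension $d_h$, $B_j=W_OW_{V,j}$, and $o$ is the output bias. The same block is used in every layer.

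A **full FloydBlock** may have several heads, and computes

$$R'=R+\mathrm{PivotalAttention}(\mathrm{Norm}(R)),\qquad R''=R'+\mathrm{FFN}(\mathrm{Norm}(R')).$$

The FFN has an analytic activation such as GELU, or is absent. Norm is the identity, RMSNorm or LayerNorm, with the usual positive stabilizing constant. For LayerNorm we require $d\ge2$, since it is constant when $d=1$.

### 2.3 Matching k-FWL

By induction on $t$, the state $R_e^{(t)}$ depends only on $c_t(e)$. This is the upper bound of Yu et al. (2026b). We may therefore write $R^{(t)}_c$ for the state of a color $c$.

**Definition 1.** Let $c$ range over the round-t colors of all inputs. A network is **separating** at depth $t$ if the vectors $R^{(t)}_c$ are distinct. It is **exact** at depth $t$ if they are linearly independent over $\mathbb Q$.

Exactness means that every finite sum of states determines the multiset of colors summed. It implies separation, and it also covers sum pooling.

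## 3 Theoretical Analysis of k-FloydNet

For $\varepsilon\in\{-1,0,1\}^k$, put $A_\varepsilon=\sum_i\varepsilon_iA_i$. Linear maps $A_1,\dots,A_k$ have **distinct subset sums** on a subspace if no $A_\varepsilon$ with $\varepsilon\ne0$ vanishes there. Let $\mathcal U_B$ be the span of the columns of $B_1,\dots,B_k$, and let $\mathbf 1=(1,\dots,1)$.

**Theorem 1 (Subset-sum criterion).** *Fix arbitrary real matrices in (1). The following are equivalent.*

- *(a) $A_1,\dots,A_k$ have distinct subset sums on $\mathcal U_B$.*
- *(b) For almost every $(\theta,o)$, the network is exact at every depth.*
- *(c) For some $(\theta,o)$, the network is exact at depth 2.*

*If (a) holds and $\mathrm{Id}+\sum_jB_j$ is invertible, then (b) holds for each fixed $o$ and almost every $\theta$.*

*If $A_\varepsilon=0$ for some $\varepsilon\notin\{0,\pm\mathbf 1\}$, then no $(\theta,o)$ makes the network even separating at depth 2. Hence, when $\mathcal U_B=\mathbb R^d$ and $\sum_iA_i\ne0$, the equivalence also holds with "separating" in place of "exact".*

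*Proof Sketch.* A large common offset in the embedding makes the queries constant in the limit. By a theorem of Ax, each layer then introduces exponentials that are algebraically independent of all earlier quantities. Condition (a) makes the softmax denominators of distinct colors coprime in these exponentials. Each color therefore has a pole that no other color can cancel. Conversely, equal subset sums let us build three colors whose states form an arithmetic progression. The full proof is in Appendices A and B. ∎

**Corollary 1 (A minimal block).** *Take $d=1$, $A_i=2^{i-1}$, $(B_j)=(1,0,\dots,0)$ and $o=0$. This block is exact at every depth for almost every embedding. Every width-one block with integer $A_i$ that is exact at depth 2 has $\sum_i|A_i|\ge2^k-1$, and this block attains the bound.*

*Proof.* Apply Theorem 1. For the bound, the $2^k$ distinct subset sums are integers in an interval of length $\sum_i|A_i|$. ∎

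Pairwise different projections, on which the original argument relied, are not enough. For $k=3$, the keys $(1,2,4)$ work, whereas $(1,2,3)$ produce a collision for every choice of values and embedding.

We now turn to full FloydNets of depth $L$. Select one head in each layer $t=0,\dots,L-1$, using the same head throughout if weights are shared. Let $K_{t,i}$ be its key matrices and $B_{t,j}$ its output-value matrices. Run the network on any constant tensor; the tensor stays constant. Along this run, let $J_t$ be the Jacobian of the first Norm in layer $t$, and $T_t$ the Jacobian of $R'\mapsto R''$. Define

$$\mathcal U_0=\mathbb R^d,\qquad \mathcal U_{t+1}=\sum_jT_tB_{t,j}J_t\,\mathcal U_t .$$

**Theorem 2 (Full FloydNets).** *Consider any width and number of heads, with shared or unshared weights.*

- *(i) For almost every parameter vector, the network is exact at all depths. This holds for additive combination, and for multiplicative combination when the projections have biases. It also holds without a SuperNode, on inputs with at least two vertices.*
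- *(ii) Fix the weights of an additive network with a SuperNode and query biases. Suppose that $\mathcal U_L\neq0$ and that $K_{t,1}J_t,\dots,K_{t,k}J_t$ have distinct subset sums on $\mathcal U_t$ for every $t<L$. Then the network is exact at all depths up to $L$ for almost every choice of the embedding and the query biases of the selected heads.*

*Proof Sketch.* For (i), every such architecture has a scalar block of the form (1) as a limit, and we choose one with irreducible softmax denominators. For (ii), we linearize around the constant run and reuse the pole argument. The full proof is in Appendix C. ∎

So a trained model that passes the test in (ii) becomes exact, almost surely, after arbitrarily small Gaussian noise is added to its embedding and those biases.

**Corollary 2 (Graph-level expressiveness).** *Let a network be exact at all depths. If $t$ rounds of k-FWL distinguish two graphs, so do the readouts $\sum_{e\in V^k}R_e^{(t)}$ and $R^{(t+k)}_{(s,\dots,s)}$. If k-FWL does not distinguish them, both readouts agree at every depth.*

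The proof is in Appendix D.

## 4 Related Work

### 4.1 Architectures Beyond 1-WL

Müller et al. (2024) show that the Edge Transformer matches 2-FWL at each fixed graph size. Guichaoua and Laine (2026) obtain one parameter set for all sizes up to a bound. Both models multiply their value vectors. The closest uniform result is due to Hordan et al. (2024): analytic PPGNs of width one match 2-FWL for almost all weights, chosen separately in each layer. Theorem 1 covers every $k$ and a single frozen block, and its condition is also necessary.

### 4.2 Analytic and Transcendence Methods

We take the use of analytic zero sets from Amir et al. (2023), and the invariant of rational independence from Bravo et al. (2024). Madden et al. (2024) prove injectivity of one scalar self-attention layer with generic embeddings.

Kojelis and Lutz (2026) match 1-WL with shared integer weights, assuming Schanuel's conjecture. They also iterate the algebraic independence of exponentials, and they use powers of two to encode positions. Their network is entirely rational. Ours has a random embedding, which lets us use Ax's theorem in place of the conjecture. Marcotte and Bruna (2026) apply Ax's theorem to interpolation by self-attention.

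## 5 Conclusion and Future Work

Additive Pivotal Attention alone attains k-FWL, one layer per round, and for one head a finite linear condition decides when it is exact. Our results assume a finite alphabet and exact arithmetic, and give no bound on numerical precision. The necessity proof uses labeled hypergraphs, so a weaker condition may suffice on unlabeled graphs. A necessary and sufficient condition for several heads remains open.

## References

- Amir, Gortler, Avni, Ravina, Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS.
- Ax (1971). On Schanuel's conjectures. Annals of Mathematics 93, 252–268.
- Bravo, Kozachinskiy, Rojas (2024). On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.
- Cai, Fürer, Immerman (1992). An optimal lower bound on the number of variables for graph identification. Combinatorica 12.
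- Guichaoua, Laine (2026). StrikeTwice: Reusable graph representations for path prediction. arXiv:2611.35308.
- Hordan, Amir, Dym (2024). Weisfeiler Leman for Euclidean equivariant machine learning. ICML.
- Kojelis, Lutz (2026). Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993.
- Madden, Fox, Thrampoulidis (2024). Next-token prediction capacity: general upper bounds and a lower bound for transformers. arXiv:2405.13718.
- Marcotte, Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- Maron, Ben-Hamu, Serviansky, Lipman (2019). Provably powerful graph networks. NeurIPS.
- Müller, Kusuma, Bonet, Morris (2024). Towards principled graph transformers. NeurIPS.
- Yu, Zeng, Ye (2026a). FloydNet: A learning paradigm for global relational reasoning. arXiv:2601.19094.
- Yu, Zeng, Ye (2026b). FloydNet: Pivotal Attention for relation composition. Revised version of arXiv:2601.19094.

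# Appendix

## A Sufficiency of the Criterion

Fix a finite family of inputs, and let $C_t$ be its set of round-t colors. Introduce a vector $\xi_c$ of $d$ variables for each $c\in C_0$, and write $\xi$ for all $n_0$ of these variables. Let $\mathcal A$ be the ring of real-analytic functions on $\mathbb R^{n_0}$. Inside its fraction field, define

$$F_{-1}=\mathbb R,\qquad F_0=\mathbb R(\xi),\qquad F_{t+1}=F_t(\exp f:f\in F_t\cap\mathcal A).$$

### A.1 Independence of Exponentials

We use the following case of Ax (1971, Theorem 3). *If $\varphi_1,\dots,\varphi_M\in\mathcal A$ are $\mathbb Q$-linearly independent modulo constants, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\varphi,\exp\varphi)\ge M+\operatorname{rank}(\partial\varphi/\partial\xi).$$

The next lemma is a standard consequence.

**Lemma 1.** *If $f_1,\dots,f_m\in F_t\cap\mathcal A$ are $\mathbb Q$-linearly independent modulo $F_{t-1}$, their exponentials are algebraically independent over $F_t$.*

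*Proof.* Suppose there is a relation. Unwinding the definition of $F_t$ gives a finite $\Gamma\subset F_{t-1}\cap\mathcal A$ such that $K=\mathbb R(\xi,\exp\Gamma)$ contains $\Gamma$, the $f_i$ and the coefficients of the relation. Let $h$ be a maximal subset of $\Gamma$ that is $\mathbb Q$-independent modulo constants. Then $K$ is algebraic over $\mathbb R(\xi,\exp h)$.

The list $(h,f)$ is independent modulo constants. Extend it by coordinates of $\xi$ to an independent list $\varphi_1,\dots,\varphi_M\in K$ whose rational span, modulo constants, contains every coordinate. Its Jacobian has rank $n_0$. Ax's theorem gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi,\exp\varphi)=\operatorname{trdeg}_{\mathbb R}K(\exp\varphi)\ge M+n_0 .$$

So $\xi$ and $\exp\varphi$ are algebraically independent. Hence the $\exp f_i$ are algebraically independent over $\mathbb R(\xi,\exp h)$, and thus over $K$, a contradiction. ∎

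### A.2 One Layer with a Constant Query

Let $\mathcal U\subseteq\mathbb R^d$ be a subspace. Call a family $x_c\in(F_t\cap\mathcal A)^d$, $c\in C_t$, **$\mathcal U$-independent** if, for all real row vectors $w_c$,

$$\sum_cw_cx_c\in F_{t-1}\quad\Longrightarrow\quad\text{every }w_c\text{ vanishes on }\mathcal U.$$

The family $(\xi_c)$ is $\mathbb R^d$-independent. We write $x_e$ for $x_{c_t(e)}$.

We will repeatedly use the following observation.

> (∗) Let $e$ have pattern $S$, and let $p\in V$. Of the tuples $e[i\leftarrow p]$ and $e[i\leftarrow s]$, one has pattern $S\triangle\{i\}$ and the other has pattern $S$. So each pattern $S\triangle\{i\}$ occurs exactly once among the $2k$ tuples obtained in this way.

**Lemma 2.** *Let $(x_c)_{c\in C_t}$ be $\mathcal U$-independent, let the rows $a_1,\dots,a_k$ have distinct subset sums on $\mathcal U$, and let the $B_j$ be any real matrices. For $\gamma=c_{t+1}(e)\in C_{t+1}$, take any $z_\gamma\in(F_t\cap\mathcal A)^d$ and put*

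$$x_\gamma=z_\gamma+\sum_{p\in V^+}\operatorname{softmax}_p\Big(\sum_ia_ix_{e[i\leftarrow p]}\Big)\sum_jB_jx_{e[j\leftarrow p]}. \tag{2}$$

*Then $x_\gamma\in(F_{t+1}\cap\mathcal A)^d$. If real rows $w_\gamma$ satisfy $\sum_\gamma w_\gamma x_\gamma\in F_t$, then for every $\gamma=c_{t+1}(e)$ and $p\in V$,*

$$\sum_jw_\gamma B_j\big(x_{e[j\leftarrow p]}-x_{e[j\leftarrow s]}\big)=0. \tag{3}$$

*Proof.* The first assertion follows from (2). For $p\in V$, set

$$\lambda_p=\sum_ia_i(x_{e[i\leftarrow p]}-x_{e[i\leftarrow s]}),\qquad u_p=\sum_jB_j(x_{e[j\leftarrow p]}-x_{e[j\leftarrow s]}).$$

Modulo $F_t^d$ we have $x_\gamma\equiv Q_\gamma/D_\gamma$, where

$$Q_\gamma=\sum_{p\in V}u_p\exp\lambda_p,\qquad P_\gamma=\sum_{p\in V}\exp\lambda_p,\qquad D_\gamma=1+P_\gamma .$$

**Step 1: A Laurent polynomial ring.** Let $X$ be the real span of the coordinates of the $x_c$, and let $\bar X=X/(X\cap F_{t-1})$. By $\mathcal U$-independence, there is a well-defined linear map

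$$\rho:\bar X\to\bigoplus_{c\in C_t}\mathcal U^*,\qquad \sum_cw_cx_c\mapsto(w_c|_{\mathcal U})_c .$$

The classes of all the $\lambda_p$, for all $\gamma$, generate a free abelian subgroup of $\bar X$ of finite rank. Let $f_1,\dots,f_m\in X$ represent a basis, and put $y_i=\exp f_i$. By Lemma 1, $F_t[y_1^{\pm1},\dots,y_m^{\pm1}]$ is a Laurent polynomial ring, so it has unique factorization. Exponentials of elements of $X\cap F_{t-1}$ lie in $F_t$. Hence each $\exp\lambda_p$ is a monomial times a nonzero element of $F_t$, and the monomial determines $\rho(\lambda_p)$.

**Step 2: $P_\gamma$ determines $\gamma$ among colors of a given pattern $S$.** Call the list of the $2k$ colors $c_t(e[i\leftarrow p])$, $c_t(e[i\leftarrow s])$ the *record* of $p$. It determines $\lambda_p$ and $u_p$.

Conversely, $\rho(\lambda_p)$ determines the record. By (∗), the entry of pattern $S\triangle\{i\}$ is the only color of that pattern with a nonzero coefficient, namely $\pm a_i|_{\mathcal U}$. Let $b_1,\dots,b_k$ be the entries of pattern $S$. A color $c$ of pattern $S$ has coefficient

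$$\sum_{i:\,b_i=c}\eta_ia_i|_{\mathcal U},$$

where $\eta_i=1$ for $i\notin S$ and $\eta_i=-1$ for $i\in S$. The rows $\eta_ia_i$ also have distinct subset sums, so this coefficient determines $\{i:b_i=c\}$.

Distinct records therefore give distinct monomials, and $P_\gamma$ determines the multiset of records. This gives the multiset of color vectors over all pivots, including $s$. It also gives $c_t(e)$. Indeed, $e_1$ is the only pivot $p$ for which the first two entries of $e[2\leftarrow p]$ are equal, and $e[1\leftarrow e_1]=e$.

**Step 3: The $D_\gamma$ are pairwise coprime.** Define the degree of $y_1^{n_1}\cdots y_m^{n_m}$ by taking $\rho(\sum_in_if_i)$ and adding the coefficients of colors with the same pattern. If $\gamma$ has pattern $S$, all monomials of $P_\gamma$ and $Q_\gamma$ have the same degree $\omega_S$. Its coefficient is $\pm a_i|_{\mathcal U}$ at $S\triangle\{i\}$, is $\sum_i\eta_ia_i|_{\mathcal U}$ at $S$, and is zero elsewhere.

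Thus the support of $\omega_S$ is exactly the Hamming ball of radius one around $S$. Since $k\ge2$, different patterns have different balls. So $\omega_S$ and $\omega_{S'}$ are linearly independent when $S\ne S'$.

Any linear functional $\phi$ with $\phi(\omega_S)=1$ turns the degree into a real grading. Every divisor of a nonzero homogeneous element is homogeneous, as one sees by comparing highest and lowest degrees. A homogeneous divisor of $1+P_\gamma$ divides its degree-zero part $1$. Hence $D_\gamma$ is coprime to every nonzero homogeneous element.

Now let $\gamma'\ne\gamma$. If $\gamma'$ has pattern $S$, then $D_\gamma-D_{\gamma'}=P_\gamma-P_{\gamma'}$ is homogeneous, and it is nonzero by Step 2. If $\gamma'$ has pattern $S'\ne S$, choose $\phi$ with $\phi(\omega_{S'})=0$, so that $D_{\gamma'}$ is itself homogeneous. In both cases $D_\gamma$ and $D_{\gamma'}$ are coprime.

**Step 4: Poles do not cancel.** Suppose $\sum_\gamma w_\gamma Q_\gamma/D_\gamma\in F_t$. Clearing denominators and using Step 3 shows that $D_\gamma$ divides $w_\gamma Q_\gamma$. The latter is homogeneous. The former is not, because $P_\gamma$ is a positive function and hence nonzero. So $w_\gamma Q_\gamma=0$. Distinct records give distinct monomials, so every $w_\gamma u_p$ is zero. This is (3). ∎

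### A.3 Passing from a Limit to Almost All Parameters

Call a finite family of vector-valued functions **free** if no nontrivial real linear combination of them is constant. A $\mathcal U$-independent family with $\mathcal U\ne0$ is free: take the rows $w_c$ to be multiples of one row that does not vanish on $\mathcal U$.

**Lemma 3.** *Let the states of a network be analytic in a parameter vector $\zeta\in\mathbb R^m$. Suppose that for every finite family of inputs there are parameter choices $\zeta(\xi,\delta)$ and vectors $m(\delta)$ such that*

$$\big(R^{(t)}_c(\zeta(\xi,\delta))-m(\delta)\big)/\delta\to x_c(\xi)\quad\text{as }\delta\to0,$$

*where $(x_c)_{c\in C_t}$ is free. Then $(R^{(t)}_c)_{c\in C_t}$ is free, and the network is exact at depth $t$ for almost every $\zeta$.*

*Proof.* If $\sum_cn_cR^{(t)}_c$ is constant, the same combination of the displayed quotients is independent of $\xi$. So is its limit, which forces all $n_c=0$. Each nontrivial integer relation among states therefore holds only on the zero set of a nonzero analytic function, which is a null set. There are countably many colors, and so countably many such relations. ∎

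A further countable union handles all depths at once.

### A.4 Proof of Theorem 1, (a) ⇒ (b)

Let $B=\sum_jB_j$ and $\theta_c=r/\delta+\delta\xi_c$, with $r$ to be chosen. Define $m_0=r/\delta$ and $m_{t+1}=(\mathrm{Id}+B)m_t+o$.

- If $o$ is a free parameter, take $o=-Br/\delta$. Then $\delta m_t=r$, and we set $r_t=r$.
- If $o$ is fixed and $\mathrm{Id}+B$ is invertible, then $\delta m_t\to r_t:=(\mathrm{Id}+B)^tr$.

In either case, by (a), each condition $r_t^\top A_\varepsilon\,\mathcal U_B=0$ with $\varepsilon\neq0$ confines $r$ to a proper subspace. Choose $r$ outside these countably many subspaces.

Write $R_e^{(t)}=m_t+\delta x_e$. Up to a term independent of $p$, the logit in (1) is

$$(\delta m_t+\delta^2x_e)^\top\sum_iA_ix_{e[i\leftarrow p]}.$$

By induction on $t$, the $x_e$ converge as $\delta\to0$. The limits start from $\xi$ and obey (2), with $z_\gamma=x_e$ and $a_i=r_t^\top A_i$.

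We show by induction that the limits are $\mathcal U_B$-independent. This holds for $t=0$. Suppose it holds at $t$ and $\sum_\gamma w_\gamma x_\gamma\in F_t$. Lemma 2 gives (3). Collect the terms of (3) by color. By the induction hypothesis, each collected row vanishes on $\mathcal U_B$.

For every tuple $g$, the difference $x_g-\xi_{c_0(g)}$ takes values in $\mathcal U_B$. So (3) remains true when each state is replaced by its initial vector of variables. By (∗), the vector of pattern $S\triangle\{j\}$ then has coefficient $\pm w_\gamma B_j$. Hence $w_\gamma B_j=0$ for all $j$, which completes the induction.

Condition (a) implies $\mathcal U_B\ne0$. Lemma 3 now gives (b) and the statement for fixed $o$. ∎

## B Necessity of the Criterion

### B.1 Inputs with Prescribed Colors

**Lemma 4.** *Let $\mu^+\ne\mu^-$ be finite multisets in $\Sigma^k$ with the same marginal in each coordinate. For each nonempty finite multiset $M$ in $\{0,1,2\}^k$, there is an input with a tuple $e$ and one "parent" vertex $p$ for each element $\tau(p)$ of $M$. As $M$ ranges over multisets of a given size and sum:*

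1. *$c_1(e[i\leftarrow p])=\gamma_{\tau_i(p)}$, where $\gamma_0,\gamma_1,\gamma_2$ are fixed colors with the same initial color. The multiset defining $\gamma_a$ consists of a fixed part and the label vectors $a\mu^++(2-a)\mu^-$. In particular, the three colors are distinct.*
2. *The color $c_1(e)$ is fixed, as is the multiset of vectors $(c_1(e[i\leftarrow r]))_{i\le k}$ over all non-parents $r$.*

*Proof.* Let $n=|M|$ and $\mu_a=a\mu^++(2-a)\mu^-$. Obtain $\nu_i$ from $\mu_a$ by setting every coordinate except the $i$-th to $0$. It does not depend on $a$.

Start with $s$, distinct vertices $e=(v_1,\dots,v_k)$, and the parents. For each parent $p$ and position $l$, let $f_{l,p}=e[l\leftarrow p]$. Add one *child* $q$ of $(l,p)$ for each vector $z(q)$ in the multiset

$$\mu_{\tau_l(p)}+(n-1)\sum_{i\ne l}\nu_i .$$

Give $f_{l,p}[i\leftarrow q]$ the label $z_i(q)$, for each $i$. These tuples are pairwise distinct. Give all other tuples the label $0$. The number of vertices does not depend on $M$ once $n$ is fixed.

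**Claim 1.** Consider $f=f_{l,p}$. The pivot $s$ and the pivots in $f$ contribute the same color vectors for every $(l,p)$. Every other pivot produces tuples with distinct entries and empty pattern, so only its label vector matters. There are three cases.

- A child $q$ of $(l,p)$ contributes $z(q)$.
- A child $q$ of $(l,p')$ with $p'\ne p$ contributes $z_l(q)$ in coordinate $l$ and $0$ elsewhere. Together these give $(n-1)\nu_l$ and zero vectors.
- Every remaining pivot contributes a zero vector. For a child of $(l',p')$ with $l'\ne l$, the reason is that $f$ and $f_{l',p'}$ differ in two positions.

The total is $\mu_{\tau_l(p)}+(n-1)\sum_i\nu_i$, together with a fixed number of zero vectors.

**Claim 2.** For $e$ itself, the label vectors are $n\sum_i\nu_i$ and zero vectors, and the nonzero ones come from children. So $c_1(e)$ is fixed.

Say that a child $q$ of $(l,p)$ has *kind* $(l,z(q))$, and give each of $s,v_1,\dots,v_k$ its own kind. Let $g=e[i\leftarrow r]$ for a non-parent $r\ne v_i$. As the pivot $u$ varies, the nonzero labels of $g[i\leftarrow u]=e[i\leftarrow u]$ are those of $n\nu_i$. They come from children, and the label for $u=r$ is determined by the kind of $r$.

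For $j\ne i$, the tuple $g[j\leftarrow u]$ has label $0$ unless $r$ is a child of some $(l,p)$ and either $(l,u)=(i,v_j)$ or $(l,u)=(j,p)$. In those cases its label is $z_i(r)$. Hence $c_1(g)$ depends only on $i$ and the kind of $r$. Since $\mu_a$ is affine in $a$, the number of vertices of each kind depends only on the size and sum of $M$. ∎

### B.2 Completing the Proof of Theorem 1

The implication (b) ⇒ (c) is immediate. For $\varepsilon\ne0$, let $I_\pm=\{i:\varepsilon_i=\pm1\}$, and let $\chi_\pm$ be their indicator vectors.

**(c) ⇒ (a).** Suppose $A_\varepsilon$ vanishes on $\mathcal U_B$. Apply Lemma 4 with

$$\mu^+=\{\!\{(0,\dots,0),(1,\dots,1)\}\!\},\qquad \mu^-=\{\!\{(0,1,\dots,1),(1,0,\dots,0)\}\!\}.$$

Let $M_\pm=\{\!\{\mathbf 1+\chi_\pm,\ \mathbf 1-\chi_\pm\}\!\}$. The multisets $2M_+$, $M_++M_-$ and $2M_-$ are distinct and have equal size and sum. They give $e$ three distinct round-2 colors.

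The states $R^{(1)}_{\gamma_a}$ differ by elements of $\mathcal U_B$, on which $\sum_{i\in I_+}A_i=\sum_{i\in I_-}A_i$. So the parents in $M_+$ and those in $M_-$ have the same second-layer logits at $e$. The three inputs therefore have the same residual term and softmax denominator, and their numerators are in arithmetic progression. The three states satisfy a linear relation with coefficients $(1,-2,1)$, for every $(\theta,o)$. Thus (c) fails.

**Failure of separation.** Suppose $A_\varepsilon=0$ with $\varepsilon\notin\{0,\pm\mathbf 1\}$. Changing sign if necessary, assume $I_+\ne\emptyset$. Let $[a,b,c]$ denote the vector with $a$ on $I_+$, $b$ on $I_-$ and $c$ elsewhere.

If $I_-\ne\emptyset$, take

$$\mu^+=\{\!\{[0,1,0],[1,2,0],[2,0,0]\}\!\},\qquad \mu^-=\{\!\{[1,0,0],[2,1,0],[0,2,0]\}\!\}.$$

Otherwise $I_+$ omits some position, and we take

$$\mu^+=\{\!\{[0,0,0],[1,0,1]\}\!\},\qquad \mu^-=\{\!\{[1,0,0],[0,0,1]\}\!\}.$$

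In both cases the multisets are distinct and have equal marginals. Since $A_\varepsilon=0$, they also give equal multisets of first-layer logits. So the three colors of Lemma 4 share a softmax denominator, and $R^{(1)}_{\gamma_a}=R^{(1)}_{\gamma_1}+(a-1)\Delta$ for some vector $\Delta$.

Compare $M=\{\!\{\mathbf 1+\varepsilon,\mathbf 1-\varepsilon\}\!\}$ with $M=\{\!\{\mathbf 1,\mathbf 1\}\!\}$. All parents have the same second-layer logit, because $A_\varepsilon\Delta=0$. Their values have the same sum in both inputs. Hence $R_e^{(2)}$ agrees in the two inputs, although $c_2(e)$ differs. ∎

## C Full FloydNets

### C.1 Proof of Theorem 2(i)

**A scalar block.** Choose positive reals $a_1,\dots,a_k$ that are linearly independent over $\mathbb Q$. Consider (1) with $d=1$, $A_i=B_i=a_i$ and $o=0$, with or without a SuperNode. The limit in A.4, with $r=1$, is

$$x_\gamma=x_e+\sum_p\operatorname{softmax}_p(r_tv_p)\,v_p,\qquad v_p=\sum_ia_ix_{e[i\leftarrow p]},\qquad r_t>0 .$$

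We show by induction that these limits are $\mathcal U$-independent for $\mathcal U=\mathbb R$. By the induction hypothesis, the functions $r_ta_ix_c$ are $\mathbb Q$-independent modulo $F_{t-1}$. By Lemma 1, the $y_{i,c}=\exp(r_ta_ix_c)$ are independent variables over $F_t$. We have $x_\gamma=x_e+Q_\gamma/D_\gamma$, where now

$$D_\gamma=\sum_p\prod_iy_{i,c_t(e[i\leftarrow p])},\qquad Q_\gamma=\sum_pv_p\prod_iy_{i,c_t(e[i\leftarrow p])}.$$

We check three facts in $F_t[y]$.

*$D_\gamma$ is irreducible.* It is homogeneous of degree one in each group $(y_{i,c})_c$. A proper factorization would therefore divide the groups between the two factors. Choose groups $i$ and $j$ on opposite sides. For colors $c$ with equal entries in positions $i$ and $j$, substitute $y_{i,c}=Y$ and $y_{j,c}=Z$. Set all other variables to $1$. With $N\ge2$ pivots, the result is $YZ+N-1$ if $e_i=e_j$, and $Y+Z+N-2$ otherwise. Neither is a polynomial in $Y$ times a polynomial in $Z$.

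*Distinct colors have non-proportional denominators.* The pivot $e_1$ gives the only monomial whose second color has equal first two entries. That monomial has coefficient $1$, and its first color is $c_t(e)$. So proportional denominators are equal, and they determine the same color.

*$D_\gamma$ does not divide $Q_\gamma$.* Otherwise the quotient would lie in $F_t$, by degree, and all $v_p$ would be equal. But $\exp(r_tv_p)$ is a different monomial for $p=e_1$ than for any other pivot.

These facts show that $\sum_\gamma w_\gamma x_\gamma\in F_t$ forces every $w_\gamma=0$, which completes the induction. By Lemma 3, the states of the scalar block are free as functions of its embedding.

**Embedding the scalar block.** In the full network, set the FFN and all heads but one to zero, and use one coordinate of the remaining head. Give Norm gain one and bias zero. Choose a unit vector $u$, orthogonal to the all-ones vector in the case of LayerNorm. Then

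$$\mathrm{Norm}(\delta xu)=\big(\kappa\delta x+O(\delta^3)\big)u$$

for a constant $\kappa>0$. Take $\theta_c=\delta\xi_cu$, with scalar $\xi_c$.

For additive combination, use the query $\sqrt{d_h}\,u^\top/(\kappa\delta)$, the keys and values $a_iu^\top/(\kappa\delta)$, and the output map $\delta u$.

For multiplicative combination, use the keys and values $R\mapsto1+a_iu^\top R/\kappa$. Their product is $1+\delta\sum_ia_ix_{e[i\leftarrow p]}+O(\delta^2)$. Use the query $\sqrt{d_h}\,u^\top/(\kappa\delta^2)$, the output map $u$ and the output bias $-u$. The leading term of the logit is independent of $p$ and cancels in softmax.

In both cases the states remain multiples of $u$. By induction, $R_e^{(t)}/\delta$ converges to $u$ times the state of the scalar block with embedding $\xi$. The same weights are used in every layer, so Lemma 3 applies to shared and unshared networks alike. ∎

### C.2 Proof of Theorem 2(ii)

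Let $m_t$ be the state of the constant run, which does not depend on the query biases. Choose $r$ so that, for every $t<L$, the rows

$$a_{t,i}=r^\top K_{t,i}J_t/\sqrt{d_h}$$

have distinct subset sums on $\mathcal U_t$. This excludes finitely many proper subspaces. Set $\theta_c=m_0+\delta\xi_c$, and give the selected heads the query bias $r/\delta$.

Write $R_e^{(t)}=m_t+\delta x_e$. Up to terms independent of $p$, the logit of the selected head is $\sum_ia_{t,i}x_{e[i\leftarrow p]}+O(\delta)$, and the logits of the other heads are $O(\delta)$. By Taylor expansion and induction, the $x_e$ converge to a solution of (2) with value matrices $T_tB_{t,j}J_t$. The residual connection and the uniform averages from the other heads are real linear combinations of the current coordinates. They form $z_\gamma$.

Suppose the limits at depth $t$ are $\mathcal U_t$-independent and $\sum_\gamma w_\gamma x_\gamma\in F_t$. Lemma 2 gives (3) with these value matrices. By (∗), the color of pattern $S\triangle\{j\}$ has coefficient $\pm w_\gamma T_tB_{t,j}J_t$, which must vanish on $\mathcal U_t$. Thus $w_\gamma$ vanishes on $\mathcal U_{t+1}$.

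So the limits are $\mathcal U_t$-independent at each depth $t\le L$. Every $\mathcal U_t$ is nonzero, and Lemma 3 completes the proof. ∎

## D Graph-Level Readouts

We prove Corollary 2. Let $\bar c_t$ denote the k-FWL colors of a graph computed without the SuperNode. Two facts follow by induction on $t$.

1. For $e\in V^k$, the color $c_t(e)$ determines $\bar c_t(e)$. One discards the pivot $s$, which is recognized by its patterns.
2. If $f\in V^k$ agrees with $e$ outside $S(e)$, then $S(e)$ and $\bar c_t(f)$ determine $c_t(e)$. For $p\in V$, compare $e[i\leftarrow p]$ with $f[i\leftarrow p]$. For the pivot $s$, compare $e[i\leftarrow s]$ with $f$.

So $c_t$ and $\bar c_t$ determine each other on $V^k$, and exactness gives both statements for sum pooling.

Let $0\le m\le k$. By induction on $m$, the round-$(t+m)$ color of $(v_1,\dots,v_{k-m},s,\dots,s)$ determines the multiset of round-t colors of its completions in $V^k$. In the inductive step, one reads coordinate $k-m+1$ over the pivots in $V$. Taking $m=k$ shows that $c_{t+k}(s,\dots,s)$ determines the round-t color histogram.

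Conversely, if the round-t histograms of two graphs agree, the graphs contain tuples with the same color $\bar c_t$. By the second fact, they have the same color $c_t(s,\dots,s)$, and hence the same SuperNode state. ∎
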